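# One pair at a time: a short proof of the relaxed triangle inequality for directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Malmi, Tatti and Gionis extended the Kendall-tau distance to directed acyclic graphs (DAGs) on a common vertex set, using two penalties $p$ and $q$ for missing edges. Their main result is a relaxed triangle inequality for $0\le q\le p\le 1$ with $p>0$. We prove it in a few lines, directly from the definition and without distinguishing ranges of the parameters. The proof covers all $0<p\le1$ and $0\le q\le1$. It gives the constant $\max(1,1/(2p))$, which is optimal and never exceeds the original one. As a supplement, we show that in the original parameter range, aggregating DAGs by choosing the best input has worst-case approximation ratio exactly $\max(2,1/(2p))$.

**Keywords** Directed acyclic graphs · Kendall-tau distance · Relaxed triangle inequality · Aggregation

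## 1 Introduction

Preference data and information cascades often order only some pairs of items, and so they are naturally stored as *directed acyclic graphs* (DAGs). To aggregate or cluster such data one needs a distance between DAGs. To analyze the resulting algorithms, one would like this distance to obey some form of the triangle inequality.

Malmi et al. (2015) introduced such a distance, denoted by $K$. A pair of vertices costs 0 if the two graphs orient it in the same way, and 1 if they orient it in opposite ways. It costs $p$ if only one graph orients it, and $q$ if neither does. Their main result (Proposition 1 of their paper) states that for $0\le q\le p\le1$ with $p>0$,

$$
K(G_1,G_2)\le c\,\bigl(K(G_1,G_3)+K(G_3,G_2)\bigr),
\qquad
c=\frac{\max\bigl(4p^2,\;q+\max(2p,1)\bigr)}{2p}. \tag{1}
$$

Their proof counts the four kinds of pairs in each of the three distances. It relates the counts through the symmetric difference of edge sets and a separate bound for pairs that neither graph orients. It then treats three ranges of $(p,q)$, each with its own multipliers.

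In this paper we show that none of these steps is needed. We look at a single pair of vertices and ask whether $G_3$ treats it as $G_1$ or $G_2$ does. If so, the penalty on the left of (1) reappears on the right. If not, the two distances on the right collect at least $2p$, while the one on the left collects at most 1. This is the whole argument, and it also yields the best possible constant.

We fix notation in Sect. 2 and give the proof in Sect. 3. Section 4, on which the proof does not depend, sharpens the guarantee for aggregation. Section 5 compares the argument with earlier work, and Sect. 6 concludes.

## 2 Preliminaries and notation

Graphs that are compared have the same finite vertex set $V=\{1,\dots,n\}$. The numbering is arbitrary and serves only to list each pair once. A *total order* is a DAG with an edge between every two vertices.

A DAG $G=(V,E)$ cannot contain both $(i,j)$ and $(j,i)$. Hence each pair $i<j$ is in exactly one of three *states*,

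$$
G(i,j)=
\begin{cases}
+ & \text{if } (i,j)\in E,\\
- & \text{if } (j,i)\in E,\\
\circ & \text{otherwise.}
\end{cases}
$$

Transitivity is not assumed.

## 3 Bounding DAG distance

We first write the distance in terms of states, and then prove the inequality.

### 3.1 Kendall-tau for DAGs

**Definition 1** (Malmi et al. 2015) Given $0\le p,q\le1$, the distance between DAGs $G_1$ and $G_2$ is

$$
K(G_1,G_2)=\sum_{i<j}\delta\bigl(G_1(i,j),\,G_2(i,j)\bigr),
$$

where the penalty $\delta$ is given by the symmetric table

$$
\begin{array}{c|ccc}
\delta & + & - & \circ\\ \hline
+ & 0 & 1 & p\\
- & 1 & 0 & p\\
\circ & p & p & q
\end{array}
$$

The entries $0$, $1$, $p$ and $q$ are, in this order, Cases 1–4 of the original definition. The proof uses two facts about the table: *every entry lies in $[0,1]$, and every entry off the diagonal is at least $p$.*

### 3.2 Relaxed triangle inequality

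**Proposition 1** *Let $0<p\le1$ and $0\le q\le1$, and put $c^*=\max(1,1/(2p))$. Any three DAGs on $V$ satisfy*

$$
K(G_1,G_2)\le c^*\bigl(K(G_1,G_3)+K(G_3,G_2)\bigr).
$$

*Proof* Let $x,y,z$ be the states of a pair of vertices in $G_1,G_2,G_3$, respectively. Since $K$ is a sum over pairs, it suffices to show that

$$
\delta(x,y)\le c^*\bigl(\delta(x,z)+\delta(z,y)\bigr).
$$

If $z\in\{x,y\}$, then $\delta(x,y)$ is one of the two nonnegative terms on the right, and $c^*\ge1$. Otherwise both terms are off the diagonal, so the right side is at least $2pc^*\ge1\ge\delta(x,y)$. □

Inequality (1) follows over its entire range of parameters, because

$$
c\ \ge\ \frac{\max(2p,1)}{2p}\ =\ c^*.
$$

More precisely, $c=\max\bigl(2p,\;c^*+q/(2p)\bigr)$, so $c^*$ is strictly smaller than $c$ whenever $q>0$ or $p>1/2$. For $p\ge1/2$ we get the ordinary triangle inequality, whatever the value of $q\in[0,1]$. This does not make $K$ a metric when $q>0$, since a graph that leaves some pair unoriented is then at positive distance from itself.

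The following example shows that $c^*$ cannot be lowered for any of the allowed $p$ and $q$, or any $n\ge2$.

*Example 1* Take a total order $T$ and two vertices that are consecutive in it. Reversing the edge between them gives a total order $T'$, and deleting it gives a DAG $T^\circ$. All other pairs cost nothing, so

$$
K(T,T')=1,\qquad K(T,T^\circ)=K(T^\circ,T')=p,\qquad K(T,T)=0.
$$

Let $G_1=T$ and $G_2=T'$. The choice $G_3=T^\circ$ forces the constant to be at least $1/(2p)$, and the choice $G_3=T$ forces it to be at least 1.

## 4 Aggregating DAGs by a median centroid

Given DAGs $G_1,\dots,G_M$, the aggregation problem asks for a DAG $C$ that minimizes $\operatorname{cost}(C)=\sum_k K(G_k,C)$. The algorithm MEDIAN of Malmi et al. (2015) returns the input of least cost, and they state the approximation ratio $2c$ for it as a consequence of (1).

The standard argument is that the best input costs no more than the average input:

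$$
\frac1M\operatorname{cost}(\text{MEDIAN})\le\frac1{M^2}\sum_{k,l}K(G_k,G_l). \tag{2}
$$

Applying Proposition 1 to each term, with an optimal $C$ as the third graph, gives the ratio $2c^*=\max(2,1/p)$. For $p<1/2$ we can do better by again considering one pair at a time.

**Proposition 2** *Let $0\le q\le p\le1$ with $p>0$. Then* MEDIAN *has approximation ratio $\rho=\max(2,1/(2p))$, and no smaller ratio holds for all $n$ and $M$.*

*Proof* Let $C$ be any DAG, and fix a pair of vertices. Let $a,b,u$ be the fractions of inputs in which the pair has state $+,-,\circ$, respectively, and write $s=a+b=1-u$. The pair contributes

$$
A=2ab+2psu+qu^2
$$

to the right side of (2). Let $B$ be its contribution to $\operatorname{cost}(C)/M$. It suffices to show that $A\le\rho B$.

If the pair has state $+$ in $C$, then $B=b+pu$. Since $a\le1$ and $q\le2p$,

$$
A\le 2b+2pu(s+u)=2B\le\rho B.
$$

The state $-$ is symmetric. If the state is $\circ$, then $B=ps+qu$. Since $2ab\le s^2/2\le\rho ps^2$ and $\rho\ge2$,

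$$
A\le\rho ps(s+u)+\rho qu=\rho B.
$$

For the lower bound, first take the inputs $T$ and $T'$ of Example 1. Each has cost 1, while $T^\circ$ has cost $2p$, so the ratio is at least $1/(2p)$.

Next, take a total order $T$ on $M+1$ vertices, and obtain $G_k$ by exchanging the vertices in positions $k$ and $k+1$. Any two distinct inputs are at distance 2, so each has cost $2(M-1)$, while $T$ has cost $M$. The ratio is therefore at least $2-2/M$ for every $M\ge2$. □

For instance, the experiments of Malmi et al. (2015) on real data use $p=1/2$ with $q=0.4$ and $q=0.48$. Their guarantees for these values are 2.8 and 2.96, whereas the exact worst-case ratio is 2 in both cases.

## 5 Related work

The distance and inequality (1) are due to Malmi et al. (2015). Theirs is the only earlier proof of (1) that we know of.

The closest other result is by Fagin et al. (2006), who extend the measure of Kendall (1938) to rankings with ties, following work on top-$k$ lists (Fagin et al. 2003). Their measure is the restriction of $K$ to such rankings, with $q=0$. They show that it is a metric for $1/2\le p\le1$ and satisfies a relaxed triangle inequality for $0<p<1/2$; see also the account by Duchin and Tapp (2026). Their argument, as we recall it, has two stages. For $p\ge1/2$ the triangle inequality is verified pair by pair, and for smaller $p$ the measure is bounded above and below by multiples of a metric in the same family.

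The reduction to a single pair and the threshold $1/2$ should therefore be credited to Fagin et al. So should the configuration in Example 1, which Malmi et al. also use to rule out $p=0$. The two-stage argument could be adapted to DAGs with $q>0$. Our proof is simpler than that adaptation: it does not go through the triples of states, split the range of $p$, or introduce a second distance.

The observation that replaces those steps is a scaled form of a folklore fact: distances that all lie between 1 and 2 automatically obey the triangle inequality. This fact is familiar, for example, from the traveling salesman problem with distances one and two (Papadimitriou and Yannakakis 1993). What we add is that it applies to the table $\delta$ even though the diagonal need not vanish. This is why $q$ plays no role in the constant.

Comparing relations through the states of their pairs is classical (Kemeny 1959; Bogart 1973, 1975), and the three-valued encoding is the head-to-head embedding of Duchin and Tapp (2026). The averaging step (2) is the usual proof that choosing an input ranking gives a 2-approximation for rank aggregation (see, e.g., Ailon et al. 2008).

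## 6 Conclusions

The relaxed triangle inequality for the DAG distance follows from two facts: no pair costs more than 1, and a pair in different states costs at least $p$. For $0<p\le1$ and $0\le q\le1$, these facts give the optimal constant $\max(1,1/(2p))$. For $q\le p$, a separate calculation on a single pair gives the exact worst-case ratio of MEDIAN.

Neither quantity depends on $q$, so within these ranges $q$ can be tuned to the data without weakening either guarantee. How best to choose the two parameters, a question raised by Malmi et al. (2015), is not settled by our results.

## References

Ailon N, Charikar M, Newman A (2008) Aggregating inconsistent information: ranking and clustering. J ACM 55(5):23

Bogart KP (1973) Preference structures I: distances between transitive preference relations. J Math Sociol 3(1):49–67

Bogart KP (1975) Preference structures II: distances between asymmetric relations. SIAM J Appl Math 29(2):254–262

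Duchin M, Tapp K (2026) Metric geometry for ranking-based voting: tools for learning electoral structure. arXiv:2602.10293

Fagin R, Kumar R, Mahdian M, Sivakumar D, Vee E (2006) Comparing partial rankings. SIAM J Discrete Math 20(3):628–648

Fagin R, Kumar R, Sivakumar D (2003) Comparing top $k$ lists. SIAM J Discrete Math 17(1):134–160

Kemeny JG (1959) Mathematics without numbers. Daedalus 88(4):577–591

Kendall M (1938) A new measure of rank correlation. Biometrika 30:81–93

Malmi E, Tatti N, Gionis A (2015) Beyond rankings: comparing directed acyclic graphs. Data Min Knowl Disc. doi:10.1007/s10618-015-0406-1

Papadimitriou CH, Yannakakis M (1993) The traveling salesman problem with distances one and two. Math Oper Res 18(1):1–11
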